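# The Degree of Ambiguity of a Pattern Is Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of ambiguity of a pattern is the supremum, over all words, of the number of substitutions that turn the pattern into that word. Mateescu and Salomaa introduced this notion in 1994 and left two questions open: can one decide whether the degree is finite, and which finite values does it take? We answer both, for erasing and for non-erasing substitutions, over every finite alphabet with at least two letters. Finiteness is decidable in polynomial space, and the degree is computable. Every positive integer is the degree of a pattern, and even the inherent degree of a pattern language.

In addition, we show that the extended pattern languages of finite degree are inferrable from positive data.

## 1 Introduction

Pattern languages are a standard test case for identification in the limit ([Gol67]). They are learnable if variables must be replaced by non-empty words ([Ang80]). For the *extended* pattern languages of [Shi82], which admit empty substitutions, Reidenbach proved that learning is impossible over two letters ([Rei02]), and later over three and four letters ([Rei08]). The obstacle identified in [Rei02] is ambiguity: a word that is generated in several ways may reveal too little about its pattern. That paper and its successors (e.g. [FRS06]) therefore search for the least ambiguous words of a language.

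The starting point of that search was the work of Mateescu and Salomaa ([MS94a], [MS94b]) on the *most* ambiguous words. They defined the degree of ambiguity of a pattern, and they used Makanin's algorithm to decide, for any given number $k$, whether the degree is at least $k$. They also constructed patterns of every degree $2^m3^n$. Two problems remained, and to our knowledge both have been open since.

1. Is it decidable whether the degree of a pattern is infinite?
2. Do the other finite degrees, beginning with 5, occur?

The first problem does not yield directly to the known algorithms for word equations. These can decide whether an equation has finitely many solutions ([Pla06]), but every single word is generated in only finitely many ways. The question is whether one bound holds for all words. Other questions that range over all words of a pattern language, such as inclusion, are undecidable ([JSSY95], [FR10]).

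We answer both questions positively. Section 3 describes three mechanisms that produce unbounded ambiguity. Section 4 contains the main result: a single sufficiently ambiguous word forces one of these mechanisms to appear, in a pattern of quadratic length. Section 5 constructs all finite degrees, and Section 6 returns to inductive inference.

The main proof uses Jeż's recompression ([Jez16]) and the local parsing of [CV86] and [MSU97]. Our third mechanism is modelled on the criterion of Weber and Seidl for finite automata ([WS91]). The new step is to compress all substitutions for one word simultaneously and to study the tree along which they merge. The compressed words use unboundedly many letters, so no finite automaton results. A Ramsey argument shows that enough of these letters can be identified to close a loop.

## 2 Preliminaries

We fix a finite terminal alphabet $\Sigma$ containing two different letters $\mathtt a,\mathtt b$, and an infinite set $X$ of variables. Auxiliary terminal alphabets $A,B$ are finite and non-empty. The empty word is $\varepsilon$, and $w[i]$ is the $i$-th symbol of $w$. A *run* is a maximal factor consisting of copies of one terminal. We put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$, and $\log^*$ is the iterated logarithm.

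A *pattern over $A$* is a non-empty word $\alpha$ over $A\cup X$, and $\mathrm{var}(\alpha)$ is its set of variables. A *substitution for $\alpha$* is a map $\sigma:\mathrm{var}(\alpha)\to A^*$, extended to a morphism that fixes terminals. If $\sigma(\alpha)=w$, we call $(\alpha,\sigma)$ a *match* of $w$. Morphisms between terminal alphabets act on patterns by fixing the variables.

For a pattern $\alpha$ over $\Sigma$, the *extended pattern language* $L(\alpha)$ is the set of all words $\sigma(\alpha)\in\Sigma^*$. The *degree of ambiguity* of a pattern is

$$\deg(\alpha):=\sup_w\ |\{\sigma\mid \sigma(\alpha)=w\}|.$$

Allowing only non-erasing substitutions gives $L^+(\alpha)$ and $\deg^+(\alpha)$. The *inherent degree* of a pattern language of either kind is the least degree, of the same kind, of a pattern generating it.

Two substitutions for $\alpha$ with the same image coincide as soon as they give each variable the same length. Hence adding letters to the alphabet does not change the degree, since the new letters can be mapped to an old one.

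We use a variant of the usual pairing of words:

$$\langle u,v\rangle:=u\,\mathtt{ab}\,v\,\mathtt b\;u\,\mathtt{bb}\,v\,\mathtt b .$$

The two halves of this word have the longest common prefix $u$, so it determines $u$ and $v$. Balanced nesting gives an injective encoding $\langle u_1,\dots,u_r\rangle$ of $r$-tuples, of polynomial length. We apply it to patterns as well.

The first fact is due to Plandowski ([Pla99], [Pla04]; see also [Jez16]). For the standard reduction of systems and inequations to single equations, see [KMP00].

**Fact 1.** *Satisfiability of finite systems of word equations and inequations, with the alphabet as part of the input, is in* PSPACE. *A satisfiable system of size $s$ has a solution of length at most $\exp_2(s^{O(1)})$.*

The second is a weak form of the bound of Erdős and Rado ([ER52]).

**Fact 2.** *Let $K$ be sufficiently large. If the three-element subsets of a set of $\exp_2(K^2)$ elements are coloured with $K$ colours, then there are four elements all of whose triples have the same colour.*

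The third is the deterministic coin tossing of [CV86], as applied to words in [MSU97].

**Fact 3.** *For every $m$ there is a number $\Delta$ with $2\le\Delta\le\log^*m+O(1)$ such that every alphabet $A$ of at most $m$ letters has a set $C\subseteq A^{2\Delta}$ with the following property. Let $s\in A^*$ have no two equal adjacent letters. Call $i$ a* cut *of $s$ if*

$$\Delta\le i\le |s|-\Delta\quad\text{and}\quad s[i-\Delta+1]\cdots s[i+\Delta]\in C.$$

*Then no two consecutive integers are cuts, and any ten consecutive integers between $\Delta$ and $|s|-\Delta$ include a cut.*

We recall the construction. Regard the letters as colours written in binary. In one round, the colour of a position becomes $2j+e$, where $j$ is the index of the lowest bit in which it differs from the colour of its left neighbour, and $e$ is its own bit there. Neighbours keep different colours, and after $\log^*m+O(1)$ rounds at most six colours remain. The cuts are the local maxima of the final colouring.

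Finally, we use Gold's notion of inference from positive data. A class of languages has *finite elasticity* if there are no infinite sequences of words $w_0,w_1,\dots$ and of languages $L_1,L_2,\dots$ in the class such that $\{w_0,\dots,w_{i-1}\}\subseteq L_i$ and $w_i\notin L_i$ for all $i\geq1$.

**Fact 4** ([Wri89], [MSW91]). *An indexed family of uniformly decidable non-empty languages with finite elasticity is inferrable from positive data.*

## 3 Three Sources of Unbounded Ambiguity

We begin with a relation that transfers ambiguity from one pattern to another.

**Definition 1 (Peeling).** *A* peeling *of a pattern $\beta$ over $A$ is a morphism $\theta$ that fixes the terminals and satisfies, for each $x\in\mathrm{var}(\beta)$, either $\theta(x)\in A^*xA^*$ or $\theta(x)\in A^*$. In the first case $x$ is* kept, *and in the second it is* dropped.

*Let $\gamma$ be a pattern over $B$ and $h:B^*\to A^*$ a non-erasing morphism. We write $\beta\to_h\gamma$ (via $\theta$) if $\theta(\beta)=h(\gamma)$.*

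In this situation $\mathrm{var}(\gamma)$ is the set of kept variables. Every match $(\gamma,\tau)$ of a word $w$ *induces* a match $(\beta,\sigma)$ of $h(w)$, by

$$\sigma(x):=\begin{cases}u\,h(\tau(x))\,v&\text{if }\theta(x)=uxv,\\ \theta(x)&\text{if $x$ is dropped.}\end{cases}$$

**Lemma 1.** *Let $\beta\to_h\gamma$ via $\theta$.*

1. *$\deg(\beta)\ge\deg(\gamma)$.*
2. *If $\gamma\to_{h'}\delta$, then $\beta\to_{hh'}\delta$, and inducing along the composite is the same as inducing twice.*
3. *If $\pi$ is a letter-to-letter morphism on $A$, then $\pi(\beta)\to_{\pi h}\gamma$ via $x\mapsto\pi(\theta(x))$.*

*Proof.* Let $\tau\ne\tau'$ and $\tau(\gamma)=\tau'(\gamma)$, and let $x$ be the leftmost variable of $\gamma$ on which they differ. One of $\tau(x),\tau'(x)$ is a proper prefix of the other. As $h$ is non-erasing, the induced substitutions differ on $x$. This proves 1.

For 2, let $\theta'$ be the second peeling. The composite peeling sends $x$ to $u\,h(\theta'(x))\,v$ if $\theta(x)=uxv$, and to $\theta(x)$ if $\theta$ drops $x$. For 3, apply $\pi$ to $\theta(\beta)=h(\gamma)$. □

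**Definition 2 (Pumpable).** *A pattern $\beta$ over $A$ is* pumpable *if it satisfies one of the following conditions.*

**(P1)** *There are peelings $\theta_1\neq\theta_2$ with $\theta_1(\beta)=\theta_2(\beta)$ such that, for each $x$, both $\theta_1(x)$ and $\theta_2(x)$ belong to one and the same of the sets*

$$\{\varepsilon\},\qquad c^+,\qquad c^+d^+\ (c\ne d),\qquad c^+x\,d^+\qquad(c,d\in A).$$

*We call this set the* form *of $\theta_i(x)$.*

**(P2)** *There are peelings $\theta_1\ne\theta_2$ that keep all variables and satisfy $\theta_1(\beta)=\theta_2(\beta)$.*

**(P3)** *There are a pattern $\gamma$ over $A$, a non-erasing morphism $h:A^*\to A^*$ and a variable $z\in\mathrm{var}(\beta)\setminus\mathrm{var}(\gamma)$ such that*

$$\beta\to_h\beta,\qquad\beta\to_h\gamma,\qquad\gamma\to_h\gamma,$$

*where the first relation holds via a peeling $\theta$ with $\theta(z)\ne z$.*

*Example 1.* The pattern $x_1x_1x_2x_2x_3x_3$ of [Rei02] satisfies (P1), with all forms equal to $\mathtt a^+$. The pattern $x\mathtt ay$ satisfies (P2): replace $x$ by $x\mathtt{ab}$, or else $y$ by $\mathtt{ba}y$. The pattern $\mathtt az\mathtt by$ satisfies (P3), with $\gamma=\mathtt ay$, $h(\mathtt a)=\mathtt{ab}$ and $h(\mathtt b)=\mathtt b$.

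**Lemma 2.** *Every pumpable pattern has infinite degree.*

*Proof.* Let $k\ge1$. For (P1) and (P2) it suffices to find $k+1$ different peelings of $\beta$ with the same image. Replacing the kept variables by a new letter then gives $k+1$ different substitutions with the same image.

*Case (P1).* The peelings with the given forms correspond bijectively to vectors $\ell$ of positive exponents. Write them as $\theta_\ell$. The sequence of variables and run letters in $\theta_\ell(\beta)$ does not depend on $\ell$. Its vector of run lengths is $\Lambda\ell+\lambda$ for a fixed integer matrix $\Lambda$ and a fixed vector $\lambda$.

Thus (P1) says that $\Lambda p=0$ for some integer vector $p\ne0$. If all entries of $\ell$ are large enough, the vectors $\ell+jp$, $0\le j\le k$, are positive and give the required peelings.

*Case (P2).* Write $\theta_1(x)=u_xxv_x$ and $\theta_2(x)=u'_xxv'_x$. The identity $\theta_1(\beta)=\theta_2(\beta)$ says that $u_x=u'_x$ for the first variable of $\beta$, that $v_x=v'_x$ for the last, and that

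$$v_x\,s\,u_y=v'_x\,s\,u'_y\tag{1}$$

for every factor $xsy$ of $\beta$ with $x,y\in X$ and $s\in A^*$.

For each $x$, one of $v_x,v'_x$ is therefore a prefix of the other, and one of $u_x,u'_x$ is a suffix of the other. Cancel these common prefixes and suffixes. All equations persist, the peelings remain different, and one word of each pair is now empty. Define

$$\eta_j(x):=(u_x)^j(u'_x)^{k-j}\;x\;(v_x)^j(v'_x)^{k-j},\qquad 0\le j\le k.$$

These peelings are pairwise different, and they add nothing before the first or after the last variable. Comparing lengths in (1) leaves three possibilities.

- All four words $v_x,v'_x,u_y,u'_y$ are empty.
- $v'_x=u_y=\varepsilon$ and $v_xs=su'_y$. Then the corresponding terminal factor of $\eta_j(\beta)$ is $(v_x)^js(u'_y)^{k-j}=(v_x)^ks$.
- $v_x=u'_y=\varepsilon$ and $v'_xs=su_y$. Then it is $(v'_x)^{k-j}s(u_y)^j=(v'_x)^ks$.

Hence $\eta_j(\beta)$ does not depend on $j$.

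*Case (P3).* Start with any match $(\gamma,\tau)$, say of the word $w$. For $0\le j\le k$, induce $k-j$ times along $\gamma\to_h\gamma$, then once along $\beta\to_h\gamma$, and then $j$ times along $\beta\to_h\beta$. This gives a match $(\beta,\sigma_j)$ of $h^{k+1}(w)$.

The peeling for $\beta\to_h\gamma$ drops $z$ and so gives it a fixed value $s_0$. Write $\theta(z)=uzv$, where $uv\ne\varepsilon$. Then $\sigma_j(z)=s_j$, with $s_{j+1}=u\,h(s_j)\,v$. The lengths of the $s_j$ increase strictly, so the $\sigma_j$ are pairwise different. □

## 4 Deciding Finite Ambiguity

We now show that these three mechanisms account for all unbounded ambiguity.

**Definition 3 (Certificate).** *An* $n$-certificate *for a pattern $\alpha$ over $\Sigma$ consists of*

- *an alphabet $A$ with $|A|\le2n^2$,*
- *a pumpable pattern $\beta$ over $A$ with $|\beta|\le n^2$, where in case (P3) also $|\gamma|\le n^2$, and*
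- *a non-erasing morphism $g:A^*\to\Sigma^*$ with $\alpha\to_g\beta$.*

No bound is imposed on the morphisms or the peelings. They will be the unknowns of word equations.

**Lemma 3.** *There is a constant $n_0$ with the following property. If $n\ge n_0$, $|\alpha|\le n$ and $\deg(\alpha)\ge\exp_5(n)$, then $\alpha$ has an $n$-certificate.*

*Proof.* All numerical estimates below hold for sufficiently large $n$, independently of $\alpha$. This determines $n_0$.

Put $N:=\exp_5(n)$, and take $N$ different substitutions for $\alpha$ with a common image. They solve a system of size polynomial in $nN$: equations state that the images agree, and one inequation for each pair states that the two substitutions differ on a suitable variable. By Fact 1 we may therefore assume that the common image $w$ satisfies $|w|\le\exp_9(n)$. Since $N>1$, the word $w$ is not empty.

Let $\Delta$ be the number given by Fact 3 for $m=|w|$, and put $D:=2\Delta+18$. Then $D=O(\log^*n)$, so

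$$D+5\le n.\tag{2}$$

*Step 1: Compressing the word.* Put $w_0:=w$ and $A_0:=\Sigma$. At level $t$ we define the cuts of every factor $s$ of $w_t\in A_t^+$ as follows.

- If $t$ is even, the cuts are the positions $i$ with $0<i<|s|$ and $s[i]\ne s[i+1]$.
- If $t$ is odd, they are the cuts of Fact 3 for the alphabet $A_t$.

Splitting a word after each cut divides it into *blocks*. Let $A_{t+1}$ have one letter for each word that occurs as a block of $w_t$, and let $h_t$ map that letter to that word. Let $w_{t+1}$ be the sequence of blocks of $w_t$. Thus $h_t(w_{t+1})=w_t$ and $|A_{t+1}|\le|w|$.

For even $t$ the blocks are the runs. So $w_{t+1}$ has no equal adjacent letters, and Fact 3 is applicable at the next level. For odd $t$ every block has length at least 2, unless $|w_t|=1$. Hence $w_t$ is eventually a single letter.

Both rules are local. In any occurrence of a factor $s$ in $w_t$, the cuts of $s$ are cuts of $w_t$, and $w_t$ has no further cuts between the first and the last cut of $s$.

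*Step 2: Compressing a match.* Let $(\beta,\sigma)$ be a match of $w_t$. We define a peeling $\theta$ of $\beta$. If $\sigma(x)$ has fewer than two cuts, put $\theta(x):=\sigma(x)$. Otherwise write $\sigma(x)=u\,m_x\,v$, where $u$ and $v$ are its first and last blocks, and put $\theta(x):=uxv$.

By locality, each occurrence of a kept variable $x$ contributes a copy of $m_x$ that consists of complete blocks of $w_t$. The sequence $\sigma'(x)$ of these blocks is the same for all occurrences. Consequently the maximal terminal factors of $\theta(\beta)$ also occupy complete blocks of $w_t$. Replace each of them by the sequence of blocks that it occupies, and call the resulting pattern $\beta'$.

Then $\beta\to_{h_t}\beta'$ via $\theta$, and $(\beta',\sigma')$ is a match of $w_{t+1}$ that induces $(\beta,\sigma)$. We call it the *parent* of $(\beta,\sigma)$. The peeling has three properties.

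- (a) Every kept variable satisfies $\theta(x)\ne x$.
- (b) For even $t$, every $\theta(x)$ has one of the forms listed in (P1).
- (c) For odd $t$, every $\theta(x)$ contains at most $D$ terminals.

For (c), note that a word with a cut has first and last blocks of length at most $\Delta+9$. A word with fewer than two cuts has length at most $2\Delta+18$.

Start with one of the $N$ matches $(\alpha,\sigma)$ and pass repeatedly to the parent. The number of variable occurrences never exceeds $n$. The number $e_t$ of terminal occurrences at level $t$ satisfies $e_0\le n$ and

$$e_{t+1}\le e_t+2n\quad(t\text{ even}),\qquad e_{t+1}\le\max\{1,(e_t+nD)/2\}\quad(t\text{ odd}).$$

By induction, $e_t\le n(D+2)$ for even $t$ and $e_t\le n(D+4)$ for odd $t$. By (2), all patterns obtained have length at most $n^2$.

One step after $w_t$ has become a single letter, all variables have been dropped and only one match remains. The $N$ matches and their ancestors therefore form a tree, whose $N$ leaves lie at level 0. By Lemma 1, the pattern $\beta$ of any node at level $t$ satisfies

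$$\alpha\to_g\beta\qquad\text{for }g=h_0h_1\cdots h_{t-1}.\tag{3}$$

We will find a node whose pattern is pumpable.

*Step 3: Bounding the number of children.* Put $K:=2^{n^3}$, and fix a node $(\beta',\sigma')$ at level $t+1$. A child $(\beta,\sigma)$ is determined by $\beta$ and its peeling $\theta$. Since $\theta(\beta)=h_t(\beta')$, both use only terminals that occur in $h_t(\beta')$. There are at most $2n^2$ such terminals: for even $t$ this pattern has at most $n^2$ runs, and for odd $t$ its length is at most $n^2+nD$.

Describe a child by $\beta$ and the words $\theta(x)$ if $t$ is odd, and by $\beta$ and the forms of the $\theta(x)$ if $t$ is even. A description has $O(n^2)$ symbols, taken from a fixed set of $O(n^2)$ symbols. So there are at most $K$ descriptions.

If two different children have the same description, then $t$ is even and their common pattern satisfies (P1). In this case we proceed to Step 6. Otherwise every node has at most $K$ children.

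*Step 4: Identifying letters.* Put $r:=\exp_2(K^2)$, so that $K^r\le\exp_4(3n^3)\le N$. Descend from the root, always choosing a child with the most leaves below it. The resulting path, which we call the *trunk*, contains at least $r$ nodes with two or more children. Let $t_1<\dots<t_r$ be levels of such nodes. For each $j$, choose a path $P_j$ from a leaf to the root that first meets the trunk at level $t_j$.

Let $\gamma_i$ be the pattern of the trunk at level $t_i$. For $i<j$, let $\beta_{ij}$ be the pattern of $P_j$ at level $t_i$. Colour each triple $i<j<k$ by

- the triple $(\gamma_i,\beta_{ij},\beta_{ik})$, up to a simultaneous bijective renaming of terminals, and
- the set $\mathrm{var}(\gamma_j)$.

There are $2^{O(n^2\log n)}\le K$ colours. Fact 2 gives four indices all of whose triples have the same colour. We renumber them $1,2,3,4$, in increasing order, and put

$$\beta:=\beta_{23},\qquad\gamma:=\gamma_2 .$$

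We claim that there is a letter-to-letter morphism $\pi:A_{t_1}^*\to A_{t_2}^*$ with

$$\pi(\gamma_1)=\gamma,\qquad\pi(\beta_{12})=\pi(\beta_{13})=\beta.\tag{4}$$

The triples 123 and 234 give a renaming $\pi_1$ of $(\gamma_1,\beta_{12})$ into $(\gamma,\beta)$. The triples 134 and 234 give a renaming $\pi_2$ of $(\gamma_1,\beta_{13})$ into $(\gamma,\beta)$. It suffices to show that they agree on every terminal $c$ that occurs in both pairs.

This is clear if $c$ occurs in $\gamma_1$. Otherwise $c=\beta_{12}[p]=\beta_{13}[q]$ for some positions $p,q$. The triples 124 and 134 have the colour of 123, so

$$\beta_{12}[p]=\beta_{14}[q]\qquad\text{and}\qquad\beta_{13}[p]=\beta_{14}[q].$$

Hence $\beta_{13}[p]=c$, and $\pi_1(c)=\beta[p]=\pi_2(c)$. Any letter-to-letter extension of $\pi_1\cup\pi_2$ now satisfies (4).

*Step 5: Finding the pump.* The path $P_2$ leads from $\beta_{12}$ to $\gamma_2$. Thus $\mathrm{var}(\gamma)\subseteq\mathrm{var}(\beta_{12})=\mathrm{var}(\beta)$.

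*Case (i): there is a variable $z\in\mathrm{var}(\beta)\setminus\mathrm{var}(\gamma)$.* Put $f:=h_{t_1}\cdots h_{t_2-1}$. Following $P_3$, $P_2$ and the trunk from level $t_1$ to level $t_2$ gives

$$\beta_{13}\to_f\beta,\qquad\beta_{12}\to_f\gamma,\qquad\gamma_1\to_f\gamma .$$

By (4) and Lemma 1, the morphism $h:=\pi f$ satisfies $\beta\to_h\beta$, $\beta\to_h\gamma$ and $\gamma\to_h\gamma$. By (a), the first peeling adds at least one terminal to $z$. Hence $\beta$ satisfies (P3).

*Case (ii): $\mathrm{var}(\gamma)=\mathrm{var}(\beta)$.* The triples 123 and 134 show that $\mathrm{var}(\gamma_3)=\mathrm{var}(\gamma_2)=\mathrm{var}(\beta)$. Let $(\beta_{12},\sigma)$ and $(\beta_{13},\sigma')$ be the nodes of $P_2$ and $P_3$ at level $t_1$. They are different, because the two paths are still apart at level $t_2$.

Both nodes are induced by the trunk node at level $t_3$, along $f:=h_{t_1}\cdots h_{t_3-1}$. The respective peelings $\theta,\theta'$ keep all variables and satisfy

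$$\theta(\beta_{12})=f(\gamma_3)=\theta'(\beta_{13}).$$

Suppose that $|\theta(x)|=|\theta'(x)|$ for all $x$. Then $|\sigma(x)|=|\sigma'(x)|$ for all $x$. By (4), the patterns $\beta_{12}$ and $\beta_{13}$ have the same length and the same variables in the same positions. Corresponding symbols would therefore occupy the same intervals of $w_{t_1}$, and the two nodes would be equal.

Thus $|\theta(x)|\ne|\theta'(x)|$ for some $x$. Applying $\pi$ gives two different peelings of $\beta$ with the common image $\pi f(\gamma_3)$. Hence $\beta$ satisfies (P2).

*Step 6: Reducing the alphabet.* In every case we have a pumpable pattern $\beta$ over some $A_t$ that satisfies (3) and the required length bounds. Choose a non-empty $A\subseteq A_t$ of at most $2n^2$ letters that contains the terminals of $\beta$, those of the forms in case (P1), and those of $\gamma$ in case (P3).

In the peelings that witness pumpability, and in the words $h(c)$ for $c\in A$ in case (P3), replace all letters outside $A$ by a fixed letter of $A$. This preserves all identities and all lengths, so $\beta$ is pumpable over $A$. Restricting $g$ to $A^*$ completes the certificate. □

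We can now characterize infinite ambiguity.

**Theorem 1.** *Let $\alpha$ be a pattern over $\Sigma$ and $n=\max\{|\alpha|,n_0\}$. The following are equivalent:*

1. *$\deg(\alpha)=\infty$;*
2. *$\deg(\alpha)\ge\exp_5(n)$;*
3. *$\alpha$ has an $n$-certificate.*

*Proof.* Clearly 1 implies 2. By Lemma 3, 2 implies 3. By Lemmas 1 and 2, 3 implies 1. □

Although the threshold is very large, certificates can be searched for in small space.

**Theorem 2.** *The problems whether $\deg(\alpha)=\infty$ and whether $\deg^+(\alpha)=\infty$ are in* PSPACE *and are* NP*-hard. Satisfiability of word equations over $\Sigma$ reduces to the first problem in polynomial time.*

*Proof.* We search for an $n$-certificate. Guess $A$, $\beta$, the applicable condition, the pattern $\gamma$ and the variable $z$ if needed, and the variables kept by each peeling involved. These data have polynomial size.

An identity such as $\theta(\alpha)=g(\beta)$ holds exactly if both sides have the same sequence of variables and the corresponding terminal factors are equal. The first requirement can be checked directly. The second is a system of word equations, whose unknowns are the words $g(c)$ and the terminal words that make up $\theta$. Inequations express that $g$ is non-erasing. So the existence of $g$ and $\theta$ is the satisfiability of a system of polynomial size over $\Sigma$.

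In the same way, (P2) and (P3) become systems of polynomial size over $A$. For (P2) we also guess a place where the peelings differ. For (P1) we guess the forms and test whether the matrix $\Lambda$ from the proof of Lemma 2 has a non-zero kernel. By Theorem 1, Fact 1 and Savitch's theorem, the first problem is in PSPACE.

For $\phi:\mathrm{var}(\alpha)\to\Sigma$, let $\alpha_\phi$ result from $\alpha$ by replacing each $x$ by $\phi(x)x$. Sorting the non-erasing substitutions by the first letters of their values gives

$$\max_\phi\deg(\alpha_\phi)\le\deg^+(\alpha)\le\sum_\phi\deg(\alpha_\phi).$$

Trying every $\phi$ therefore solves the second problem in polynomial space.

For the lower bounds, let $U=V$ be an equation in the variables $y_1,\dots,y_m$. With new variables $x,z$, put

$$\alpha:=\big\langle\, y_1,\dots,y_m,\ x\langle U,V\rangle z,\ x\langle V,U\rangle z\,\big\rangle .$$

A word of $L(\alpha)$ determines the values of all $y_i$. If they do not solve the equation, then $\langle U,V\rangle$ and $\langle V,U\rangle$ receive different values of equal length. The first mismatch of the last two components then determines $x$, and hence $z$. If they solve it, both receive the same value $p\ne\varepsilon$, and the choices $x=p^j$, $z=p^{k-j}$, $0<j<k$, all give the same word.

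Thus $\deg(\alpha)$ is $\infty$ if the equation has a solution, and 1 otherwise. The same holds for $\deg^+(\alpha)$ and non-erasing solutions. Both satisfiability problems contain the NP-hard membership problem for the corresponding pattern languages ([Ang80], [JKS+94]). □

**Corollary 1.** *The functions $\deg$ and $\deg^+$, with values in $\mathbb N\cup\{\infty\}$, are computable. So is the inherent degree of $L^+(\alpha)$.*

*Proof.* First decide whether the degree is infinite. If it is not, use Fact 1, as in [MS94b], to test for $k=1,2,\dots$ whether it is at least $k$. The last claim holds because $L^+(\alpha)$ determines $\alpha$ up to a renaming of variables ([Ang80]). □

## 5 Every Finite Degree Occurs

We turn to the second question of Mateescu and Salomaa. Independent choices only multiply degrees. We therefore construct a switch with at most two positions and then couple several switches.

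**Definition 4 (Switch).** *The* switch *for a variable $x$ consists of the three patterns*

$$x\,\mathtt b\,x\,\mathtt{ab}\,y_1,\qquad x\,\mathtt{ba}\,x\,\mathtt b\,y_2,\qquad x\,\mathtt{baab}\,y_3,$$

*where $y_1,y_2,y_3$ are used nowhere else.*

In this section $s$ denotes the word $\mathtt{abaab}$.

**Lemma 4.** *Every triple $(w_1,w_2,w_3)$ of words is the image of the switch under at most two substitutions. Some triple is its image under two non-erasing substitutions, with $x\mapsto\mathtt a$ and $x\mapsto s\mathtt a$ respectively.*

*Proof.* Given the triple, the value $u$ of $x$ determines the substitution. At most one of $u=\varepsilon$ and $u=\mathtt a$ is possible, because they give $w_3$ different first letters. Any other $u$ falls under exactly one of the following cases.

- $u$ begins with a letter $c\ne\mathtt a$. The longest common prefix of $w_1$ and $w_3$ is $u\mathtt b$.
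- $u$ begins with $\mathtt ac$, where $c\ne\mathtt a$. The longest common prefix of $w_1$ and $w_3$ is $u\mathtt{ba}$.
- $u$ begins with $\mathtt{aa}$. The longest common prefix of $w_2$ and $w_3$ is $u\mathtt{baa}$.

Since $u$ is a prefix of $w_3$, the triple determines which case applies. Hence at most one such $u$ is possible.

For the second claim, substitute $s\mathtt a$ for $x$ and $\mathtt b$ for each $y_i$. All three resulting words have $s$ as a proper prefix. On the other hand, substituting $\mathtt a$ for $x$ turns the three patterns into $sy_1,sy_2,sy_3$. This gives the second substitution. □

An extended pattern language has many patterns, so its inherent degree needs a further argument. Fix a letter $c\in\Sigma$. The occurrences of terminals other than $c$ divide a pattern into *$c$-sections*, which may be empty. Let $\mathbf v_c(x)$ be the vector that counts the occurrences of $x$ in each $c$-section. Similar vectors are used for equal-length patterns in [MZ26]. Call a pattern *separated* if a $\mathtt b$ stands between any two occurrences of variables.

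**Lemma 5.** *Let $\deg(\alpha)<\infty$.*

1. *For each $c\in\Sigma$, the vectors $\mathbf v_c(x)$, $x\in\mathrm{var}(\alpha)$, are linearly independent.*
2. *If $\alpha$ is separated, $\deg(\beta)<\infty$ and $L(\beta)=L(\alpha)$, then $\beta$ is a renaming of $\alpha$.*

*Proof.* A linear dependence would give (P1), with all forms equal to $c^+$. This proves 1.

For 2, erasing all variables of either pattern gives the unique shortest word $u$ of the language. Consider the words of the language that have no more letters different from $c$ than $u$ has. They are exactly the images under substitutions with values in $c^*$. For each of them, record the number of additional letters $c$ in each section.

The recorded vectors form the additive monoid generated by the $\mathbf v_c(x)$. By 1, these generators are distinct and are exactly its irreducible elements. So $\alpha$ and $\beta$ have the same vectors $\mathbf v_c(x)$, up to the names of the variables.

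Summing these vectors shows that the two patterns have equally many variable occurrences in total, and equally many to the left of each terminal other than $c$. Taking $c=\mathtt a$ and $c=\mathtt b$ covers all terminals. Thus $\alpha$ and $\beta$ have their variables in the same positions. As $\alpha$ is separated, each $\mathtt a$-section contains at most one such position. Hence $\mathbf v_{\mathtt a}(x)$ determines the positions of $x$, and the claim follows. □

**Theorem 3.** *For every $k\ge1$ there is a pattern $\alpha_k$ with terminals in $\{\mathtt a,\mathtt b\}$ such that $\deg(\alpha_k)=\deg^+(\alpha_k)=k$. Both $L(\alpha_k)$ and $L^+(\alpha_k)$ have inherent degree $k$.*

*Proof.* For $k=1$ take a single variable. For $k\ge2$ take variables $x_i$, $1\le i<k$, and $x_{ij}$, $1\le i<j<k$. Let $\alpha_k$ encode the tuple consisting of a switch for each of these variables and of the patterns

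$$x_i\,\mathtt{baab}\,x_j\,\mathtt{baab}\,x_{ij},\qquad1\le i<j<k.\tag{5}$$

*Lower bound.* For $0\le t<k$ put

$$\sigma_t(x_i):=\begin{cases}s\mathtt a&\text{if }i=t,\\ \mathtt a&\text{otherwise,}\end{cases}\qquad\sigma_t(x_{ij}):=\begin{cases}\mathtt a&\text{if }t\in\{i,j\},\\ s\mathtt a&\text{otherwise.}\end{cases}$$

By Lemma 4, each $\sigma_t$ extends to a non-erasing substitution so that the images of the switches do not depend on $t$. In (5) exactly one variable receives $s\mathtt a$, so the image is always $s^3\mathtt a$. Hence $\deg^+(\alpha_k)\ge k$.

*Upper bound.* Let $S$ be the finite set of all substitutions that map $\alpha_k$ to a given word. Define real functions on $S$ by $\ell_i(\sigma):=|\sigma(x_i)|$. Let $F$ be the vector space spanned by the constant function 1 and $\ell_1,\dots,\ell_{k-1}$.

By Lemma 4, each $\ell_i$ takes at most two values. So does $\ell_i+\ell_j$ for $i<j$, because by (5) it equals a constant minus $|\sigma(x_{ij})|$. If a function $f$ takes at most two values, then $f^2$ is a linear combination of 1 and $f$. Thus $F$ contains all $\ell_i^2$ and all $(\ell_i+\ell_j)^2$, and hence all $\ell_i\ell_j$. So $F$ is closed under multiplication.

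The values $\ell_i(\sigma)$ determine the lengths of all other variables, and therefore $\sigma$. Hence $F$ separates the points of $S$. By taking products it contains the indicator function of each point. It follows that $|S|=\dim F\le k$, and so $\deg(\alpha_k)\le k$.

Since $\deg^+\le\deg$, both degrees equal $k$. The pattern $\alpha_k$ is separated, so by Lemma 5 every pattern for $L(\alpha_k)$ has degree $k$ or $\infty$. Every pattern for $L^+(\alpha_k)$ is a renaming of $\alpha_k$ by [Ang80]. □

## 6 Finite Ambiguity and Inductive Inference

The criteria of [Rei02] derive the learnability of classes of terminal-free patterns from restrictions on ambiguity. Lemma 5 gives a statement of this kind for patterns with terminals. It requires no fixed bound on the number or the frequency of the variables.

**Theorem 4.** *The class of extended pattern languages over $\Sigma$ of finite inherent degree has finite elasticity and is inferrable from positive data.*

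*Proof.* The patterns of finite degree can be listed effectively, so the class is an indexed family. By Fact 4 it suffices to prove finite elasticity.

Suppose that words $w_0,w_1,\dots$ and languages $L(\alpha_1),L(\alpha_2),\dots$, with $\deg(\alpha_i)<\infty$, violate it. Each $\alpha_i$ generates $w_0$ and thus has at most $|w_0|$ terminal occurrences. By Lemma 5 it has at most $|w_0|+1$ variables. This reduces the claim to the case of a bounded number of variables, which goes back to Wright ([Wri89]). We include the short argument.

We may take all variables from one finite set. For $1\le j<i$, choose a substitution that maps $\alpha_i$ to $w_j$, and colour $\{j,i\}$ by the set of variables that it does not erase. By Ramsey's theorem there is an infinite set $I$ of indices on which the colour is a constant set $Y$. Let $\beta_i$ result from $\alpha_i$ by erasing the variables outside $Y$.

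For $j<i$ in $I$, the word $w_j$ is a non-erasing image of $\beta_i$. Taking $j=\min I$ bounds the lengths of the $\beta_i$, $i\in I$. Hence $\beta_j=\beta_i$ for some $j<i$ in $I$. Then $w_j$ is an image of $\beta_j$, and therefore of $\alpha_j$, a contradiction. □

## 7 Concluding Remarks

The algorithm of Theorem 2 only guesses data of polynomial size and verifies that systems of word equations are satisfiable. If satisfiability of word equations is in NP, then infinite ambiguity is NP-complete.

Three questions remain. First, the bound $\exp_5(n)$ on finite degrees is probably far from optimal. Second, our proofs show that a pattern of infinite degree has, for every $k$, a word of length $2^{O(k)}$ with at least $k$ substitutions. Conditions (P1) and (P2) even give length $O(k)$, and we do not know whether this can always be achieved. Third, Corollary 1 computes the inherent degree only for non-erasing languages. For an extended pattern language it computes the degree of each generating pattern, and we leave open whether the minimum of these degrees is computable.
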